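\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Lyapunov Criterion for Topology
Reconstruction of Undirected Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear network with an unknown symmetric state matrix is observed
along one trajectory, at all nodes and without noise. Van Waarde, Tesi
and Camlibel proved that these measurements determine the state matrix
within a prescribed class of symmetric matrices if and only if a
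Lyapunov equation built from the measurements has exactly one solution
in that class. In this technical note we give a short proof of their
theorem, under the same assumptions. A single trace computation leads
from the Lyapunov equation to the definition of solvability. The proof
needs no diagonalization, no uniqueness theorem for matrix equations,
no observability theory and no analytic continuation.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ynamical} networks are often easier to observe than to
inspect: one can record the states of the nodes without knowing which
nodes interact. \emph{Network reconstruction} is the task of recovering
the links and their weights from such records.

For undirected networks with linear dynamics $\dot x = Xx$ and exact
measurements of the whole state, this task was analyzed by van Waarde,
Tesi and Camlibel \cite{vWTC}. From a trajectory they form two matrices
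$P$ and $Q$. Their main theorem \cite[Thm.~7]{vWTC} says that the
trajectory determines $X$ precisely when the \emph{Lyapunov equation}
$SP+PS=Q$ has only one admissible solution $S$. The same authors later
treated heterogeneous networks by means of a generalized Sylvester
equation \cite{vWTChet}.

The difficulty in the theorem is that $P$ may be singular, and one must
show that every symmetric solution nevertheless reproduces the
trajectory. The proof in \cite{vWTC}, which is the only one known to
us, does this in four steps. It diagonalizes $P$ and splits the
equation into blocks. It applies the uniqueness theorem for Lyapunov
equations to the nonsingular block. It identifies $\ker P$ with an
unobservable subspace \cite[Prop.~8]{vWTC}. Lastly, it returns to
trajectories through a geometric test for solvability
\cite[Prop.~3, Thm.~4]{vWTC}. The last two steps use real analyticity.
A recent analysis of the map $S\mapsto SP+PS$ for singular $P$, in a
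different network model, also works in an eigenbasis of $P$
\cite[Prop.~7]{DallaRiva}.

The same type of equation is familiar from \emph{least squares}. It is
the normal equation of the symmetric Procrustes problem \cite{Higham},
and it is used in this role to fit symmetric operators to trajectory
data \cite{SWK}. Related quadratic losses for gradient flows, obtained
by testing the equation against a function of the unknown parameter,
are studied in \cite{GLL}.

The contribution of this note is a proof of \cite[Thm.~7]{vWTC} that
omits all four steps. We multiply the Lyapunov equation for the
difference $S-X$ by that difference and take the trace. This device is
standard: the resulting quadratic form underlies the least squares
problems above, and it also occurs in quantum estimation
\cite{Holevo}. Our observation is that here the form equals twice the
integral of $\norm{Sx-\dot x}^2$, so its vanishing says at once that
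$S$ reproduces the trajectory. The theorem and its consequences below
are due to \cite{vWTC}, as is the easy half of the proof.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and
the problem. Section~\ref{sec:main} contains the proof and the
specializations to particular network types.
Section~\ref{sec:solv} recovers the observability conditions of
\cite{vWTC}, on which the proof no longer depends. An example and
conclusions follow in Sections~\ref{sec:example} and~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

All matrices are real. We write $\mathbb{S}^n$ for the symmetric
$n\times n$ matrices, $\one$ for the all-ones vector and $\norm{v}$
for the Euclidean norm. Recall that $\tr(AB)=\tr(BA)$ and
$\tr(vv^\top)=\norm{v}^2$.

We use the graph notation of \cite{vWTC}. Let $\mathcal{G}^n$ consist
of the simple undirected graphs on $\{1,\dots,n\}$. For
$G\in\mathcal{G}^n$, the \emph{qualitative class} $\mathcal{Q}(G)$
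consists of those $X\in\mathbb{S}^n$ whose nonzero off-diagonal entries
are located exactly at the edges of $G$. Prior knowledge of the network
type is encoded by a map $\mathcal{K}$ with
\begin{equation}
\label{eq:K}
\emptyset\neq\mathcal{K}(G)\subseteq\mathcal{Q}(G)
\quad\text{for all } G\in\mathcal{G}^n.
\end{equation}
The elements of $\im\mathcal{K}:=\bigcup_G\mathcal{K}(G)$ are called
\emph{admissible}. They are all symmetric, and this is the only
property of $\mathcal{K}$ that the main proof uses.

The usual choices of $\mathcal{K}$ are $\mathcal{Q}$, $-\mathcal{L}$
and $\mathcal{A}$, where $\mathcal{L}(G)$ and $\mathcal{A}(G)$ are the
sets of Laplacian and adjacency matrices of $G$ with positive edge
weights. For these, $\im\mathcal{Q}=\mathbb{S}^n$ and
\begin{align}
\im(-\mathcal{L})&=\{S\in\mathbb{S}^n \mid S\one=0,\
 S_{ij}\geq0\ (i\neq j)\},\label{eq:imL}\\
\im\mathcal{A}&=\{S\in\mathbb{S}^n \mid S_{ii}=0,\
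 S_{ij}\geq0\ (i\neq j)\}.\label{eq:imA}
\end{align}

\section{Problem formulation}
\label{sec:problem}

Throughout, $\mathcal{K}$ satisfies \eqref{eq:K},
$X\in\im\mathcal{K}$, $x_0\in\mathbb{R}^n$ and $T>0$. The matrix $X$ is
unknown, and the solution $x$ of
\begin{equation}
\label{eq:sys}
\dot x(t)=Xx(t),\qquad x(0)=x_0,
\end{equation}
is measured on $[0,T]$. The following notion of solvability is that of
\cite[Def.~1]{vWTC}.

\begin{dfn}
\label{def:solvable}
A matrix $S$ is \emph{consistent} with the measurements if
$\dot x(t)=Sx(t)$ for all $t\in[0,T]$. The network reconstruction
problem is \emph{solvable} for $(x_0,X,\mathcal{K})$ if $X$ is the only
consistent matrix in $\im\mathcal{K}$.
\end{dfn}

The goal is to decide solvability, and to find $X$, from the two
matrices
\begin{equation}
\label{eq:PQ}
\begin{aligned}
P&:=\int_0^T x(t)x(t)^\top dt,\\
Q&:=x(T)x(T)^\top-x_0x_0^\top .
\end{aligned}
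\end{equation}

\section{Main results: the network reconstruction problem}
\label{sec:main}

We treat an arbitrary map $\mathcal{K}$ first and the usual network
types afterwards.

\subsection{Network reconstruction for general $\mathcal{K}$}

The following is \cite[Thm.~7]{vWTC}.

\begin{theorem}
\label{thm:main}
Let $\mathcal{K}$ satisfy \eqref{eq:K}, let $X\in\im\mathcal{K}$,
$x_0\in\mathbb{R}^n$ and $T>0$, and define $P$ and $Q$ by
\eqref{eq:sys} and \eqref{eq:PQ}. Then the network reconstruction
problem is solvable for $(x_0,X,\mathcal{K})$ if and only if
\begin{equation}
\label{eq:lyap}
SP+PS=Q
\end{equation}
has exactly one solution $S\in\im\mathcal{K}$. In that case the
solution is $X$.
\end{theorem}

\begin{IEEEproof}
We show that a symmetric matrix $S$ is consistent if and only if it
solves \eqref{eq:lyap}.

If $S$ is consistent, then
$\frac{d}{dt}(xx^\top)=Sxx^\top+xx^\top S$ on $[0,T]$, and integration
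gives \eqref{eq:lyap}. In particular, $X$ solves \eqref{eq:lyap}.

Conversely, if $S$ solves \eqref{eq:lyap}, then the symmetric matrix
$D:=S-X$ satisfies $DP+PD=0$. Hence
\begin{equation}
\label{eq:key}
\begin{aligned}
0=\tr\big(D(DP+PD)\big)&=2\tr(DPD)\\
&=2\int_0^T\norm{Dx(t)}^2dt.
\end{aligned}
\end{equation}
By continuity, $Dx=0$ on $[0,T]$. That is, $Sx=Xx=\dot x$, so $S$ is
consistent.

The admissible solutions of \eqref{eq:lyap} and the admissible
consistent matrices thus form the same set, and this set contains $X$.
By Definition~\ref{def:solvable}, the problem is solvable exactly when
it has no other element.
\end{IEEEproof}

\begin{remark}
The link with least squares explains why \eqref{eq:key} works. For
$S\in\mathbb{S}^n$ we have $2\dot x^\top Sx=\frac{d}{dt}(x^\top Sx)$,
and therefore
\begin{equation*}
\int_0^T\norm{Sx-\dot x}^2dt
=\tr(SPS-SQ)+\int_0^T\norm{\dot x}^2dt.
\end{equation*}
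The gradient of this function on $\mathbb{S}^n$, for the trace inner
product, is $SP+PS-Q$. So \eqref{eq:lyap} is the normal equation of a
continuous-time version of the problem in \cite{Higham}.
\end{remark}

\subsection{Network reconstruction for $\mathcal{K}=\mathcal{Q}$}

When only symmetry is known, the constraint on $S$ can be dropped
\cite[Cor.~9]{vWTC}. The same trace computation proves this too.

\begin{corollary}
\label{cor:Q}
For $X\in\mathbb{S}^n$, the following are equivalent:
\begin{enumerate}
\item the network reconstruction problem is solvable for
$(x_0,X,\mathcal{Q})$;
\item $P$ is nonsingular;
\item $X$ is the only solution of \eqref{eq:lyap} in
$\mathbb{R}^{n\times n}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
If $Pv=0$ with $v\neq0$, then $X+vv^\top$ is a second symmetric
solution of \eqref{eq:lyap}. By Theorem~\ref{thm:main}, 1) therefore
implies 2). Assume 2). Since $P$ is positive semidefinite by
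\eqref{eq:PQ}, it is positive definite. For any solution $S$, the
matrix $D:=S-X$ satisfies
\begin{equation*}
0=\tr\big(D^\top(DP+PD)\big)=\tr(DPD^\top)+\tr(D^\top PD).
\end{equation*}
The right side is the sum of $w^\top Pw$ over the columns $w$ of
$D^\top$ and of $D$. Thus $D=0$, which is 3). Finally, 3) implies 1)
by Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{Network reconstruction for $\mathcal{K}=-\mathcal{L}$ and
$\mathcal{K}=\mathcal{A}$}

For consensus and adjacency networks, one inserts \eqref{eq:imL} or
\eqref{eq:imA} into Theorem~\ref{thm:main}. The problem is solvable
exactly when \eqref{eq:lyap}, together with the linear equations and
inequalities listed there, has a single solution, and that solution is
$X$. The consensus case is \cite[Cor.~10]{vWTC}.

\section{Solvability in terms of observability}
\label{sec:solv}

Theorems~4--6 of \cite{vWTC} express solvability through $x_0$ and $X$.
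None of them was used above. For completeness we include them, with a
condensed form of the original arguments. Put
\begin{equation*}
R:=\begin{pmatrix}x_0&Xx_0&\cdots&X^{n-1}x_0\end{pmatrix}.
\end{equation*}
As $X$ is symmetric, $R^\top$ is the observability matrix of
$(x_0^\top,X)$, so this pair is observable exactly when $R$ is
nonsingular. Also, $(S-X)R=0$ says that $x_0$ lies in the unobservable
subspace of $(S-X,X)$.

\begin{proposition}
Let $\mathcal{K}$ satisfy \eqref{eq:K} and let $X\in\im\mathcal{K}$.
The network reconstruction problem is solvable for
$(x_0,X,\mathcal{K})$ if and only if $(S-X)R\neq0$ for every admissible
$S\neq X$. Observability of $(x_0^\top,X)$ is sufficient for this, and
for $\mathcal{K}=\mathcal{Q}$ it is also necessary.
\end{proposition}

\begin{IEEEproof}
Consistency of $S$ means that $(S-X)e^{Xt}x_0=0$ on $[0,T]$. This
implies $(S-X)R=0$, by repeated differentiation at $t=0$. The converse
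holds because $e^{Xt}x_0$ lies in the column space of $R$, by the
Cayley--Hamilton theorem. This proves the first claim, and sufficiency
of a nonsingular $R$ follows. If $R$ is singular, choose $v\neq0$ with
$v^\top R=0$. Then $X+vv^\top$ is a second consistent matrix in
$\im\mathcal{Q}$.
\end{IEEEproof}

\section{Illustrative example}
\label{sec:example}

Two nodes suffice to show the role of the constraint when $P$ is
singular. Let $b=(1,-1)^\top$, so that $L=bb^\top$ is the Laplacian of
a single edge, and take $X=-L$ and $x_0=b$. Then $x(t)=e^{-2t}b$ and
\begin{equation*}
P=cL,\qquad Q=-4cL,\qquad c=\tfrac14(1-e^{-4T}).
\end{equation*}
By the proof of Theorem~\ref{thm:main}, a symmetric $S$ solves
\eqref{eq:lyap} exactly when $Sb=-2b$, that is, when
\begin{equation*}
S=-L+\alpha\one\one^\top\quad\text{for some }\alpha\in\mathbb{R}.
\end{equation*}
So the problem is not solvable for $\mathcal{K}=\mathcal{Q}$. For
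$\mathcal{K}=-\mathcal{L}$, the condition $S\one=0$ forces $\alpha=0$,
and the network is recovered.

\section{Conclusions}
\label{sec:concl}

We have reproved the reconstruction theorem of van Waarde, Tesi and
Camlibel for undirected linear networks with exact state measurements.
The proof covers every map $\mathcal{K}$ satisfying \eqref{eq:K}, every
initial state and every $T>0$, and it does not distinguish between
singular and nonsingular $P$. Apart from elementary calculus, it uses
only the identity $\tr(AB)=\tr(BA)$.

\end{document}
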